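# Average Slopes in Heterogeneous Panel Models with Endogenous Regressors and Fixed $T$: A Root-$N$ Threshold and an Arcsine Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average slope in a fixed-$T$ correlated random coefficient panel with two-way and interactive fixed effects and $K$ endogenous regressors. Each unit has its own linear first stage. The within variation of a continuous instrument is independent of the coefficients, loadings and errors, which may depend on one another. Call the instrument path that would keep a unit's regressors constant its *stayer point*. If the instrument ranges beyond all stayer points and $T\ge 2K+1$, a weighted mean of unit-level slopes is $\sqrt N$-consistent and asymptotically normal under density and second moment conditions. For one regressor with first-stage coefficients bounded below by a positive constant, we find the minimax rate for every $T\ge2$. When the instrument is supported on the unit ball, with density bounded below, and the stayer points lie in the ball of radius $s$, the rate is $N^{-1/2}$ for $s<1$. For $s\ge1$ it is $N^{-\arcsin(1/s)/\pi}$, up to logarithms. With one regressor, three periods identify the mean slope given the stayer point wherever the instrument has positive density, and two periods do not.

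## 1 Introduction

Economic units respond differently to the same change in a regressor. They also tend to choose the regressor in view of shocks that the econometrician does not see. Lu and Su (2025) deal with the first of these facts in short panels. They average unit-level least squares slopes, allowing for two-way fixed effects, and obtain a $\sqrt N$-consistent estimator of the mean slope. Net of additive effects, their regressors must be strictly exogenous and unrelated to the factor loadings, and they leave endogeneity as an open problem. We ask how accurately the mean slope can be estimated when $T$ is fixed, the regressors are endogenous and an instrument is available.

For $i=1,\dots,N$ and $t=1,\dots,T$, the model is
$$y_{it}=\beta_i'x_{it}+\alpha_{i\cdot}+\alpha_{\cdot t}+\lambda_i'f_t+u_{it},\tag{1.1}$$
$$x_{it}=\Gamma_i'z_{it}+\mu_{i\cdot}+\mu_{\cdot t}+\Phi_i'f_t+v_{it}.\tag{1.2}$$
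Here $x_{it}$ and $z_{it}$ are $K\times1$ vectors of regressors and instruments, $\Gamma_i$ is $K\times K$, and $f_t$ holds any number of unobserved factors. We write $\gamma_i$ for $\Gamma_i$ when $K=1$. The parameter of interest is $\beta^0=E(\beta_i)$. We assume that the deviations of $z_{it}$ from its unit mean are independent of the coefficients, loadings and errors.

Three features make the problem hard. First, $T$ is fixed, so the bias of unit-level instrumental variables (IV) estimates does not average away. Second, the first stage is heterogeneous. For $K=1$, pooled fixed effects IV converges to $E(\gamma_i\beta_i)/E(\gamma_i)$, and with several unobservables in the first stage there is in general no control variable (Kasy, 2011). Third, the slopes, loadings and errors of the two equations may depend on one another. This covers simultaneity, measurement error and correlated loadings.

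The answer depends on the *stayer point* $S_i$, the demeaned instrument path under which $x_{it}$ would be constant over time. We establish three results.

1. **Root-$N$ inference.** Suppose that $T\ge2K+1$ and that the instrument ranges beyond all stayer points, in the sense of Assumption 3.2. A weighted mean of unit-level slopes, with weights that depend only on the instrument, is then $\sqrt N$-consistent and asymptotically normal (Theorem 3.1). The first stage may have different signs for different units. The density of the instrument need not be known or smooth.

2. **The minimax rate.** Let $K=1$, $\gamma_i\ge1$ and $\|S_i\|\le s$, with bounded second moments. Let the demeaned instrument be supported on the unit ball with density bounded below. For every $T\ge2$, the minimax rate for $\beta^0$ is $N^{-a(s)}$ up to logarithms, where
$$a(s)=\frac1\pi\arcsin\big(\min\{1,1/s\}\big)\tag{1.3}$$
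(Theorem 4.1). The rate $N^{-1/2}$ is attained when $s<1$ and is unattainable when $s>1$, even though no unit has a first-stage coefficient near zero.

3. **The value of a third period.** Let $K=1$. With $T=3$, the distribution of $S_i$ and the function $E(\beta_i\mid S_i)$ are identified wherever the instrument has positive density, without any range or sign condition. With $T=2$, this function is not identified (Theorem 5.1).

Fixed-$T$ estimation of average slopes with exogenous regressors is studied by Chamberlain (1992), Arellano and Bonhomme (2012) and Graham and Powell (2012). The mean group approach is due to Pesaran and Smith (1995). With endogenous regressors, existing $\sqrt N$ results take one of three routes. Heckman and Vytlacil (1998) and Murtazashvili and Wooldridge (2008) restrict the heterogeneity so that conventional IV is consistent. Masten and Torgovitsky (2014) and Laage (2024) assume that a control variable exists. Fernández-Val and Lee (2013) and Norkutė et al. (2021) let $T$ diverge.

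The closest work concerns the cross-sectional version of (1.1)–(1.2). Masten (2018) identifies the distribution of the slope under support or tail conditions. Hoderlein, Holzmann and Meister (2017) show that the joint distribution of the coefficients is not identified, and estimate densities under a further restriction. Escanciano (2023) gives conditions under which the mean slope is not regularly identified. For exogenous regressors, Holzmann and Meister (2020) and Gaillac and Gautier (2022) derive minimax rates for the density of the coefficients. We know of no earlier $\sqrt N$ estimator, or minimax rate, for the mean slope in the model considered here.

Several of our tools are classical. The range condition resembles the large support condition for a special regressor (Lewbel, 2000; Khan and Tamer, 2010). The upper bound in Theorem 4.1 uses Carleman's method of analytic continuation (Aizenberg, 1993). Polyanskiy, Suresh and Wu (2017) obtain minimax exponents from complex analysis in a different problem.

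Section 2 describes the estimator, and Section 3 gives its asymptotic theory. Section 4 derives the minimax rate, Section 5 treats identification without the range condition, and Section 6 concludes. Appendix A proves the theorems and Appendix B the lemmas.

*Notation.* The imaginary unit is $\mathrm i$. A bar denotes conjugation, and a prime denotes transposition without conjugation. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{\rm sp}$. A polynomial in a complex matrix involves its entries but not their conjugates. The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line.

## 2 Model, Estimation and Inference Procedure

### 2.1 Model

We condition throughout on the time effects and factors. Let $d=T-1$, and let $H$ be a $T\times d$ matrix whose columns are orthonormal and orthogonal to the vector of ones. Stack each variable of unit $i$ over $t$ and premultiply by $H'$. This turns $y_{it}$, $x_{it}'$ and $z_{it}'$ into a $d\times1$ vector $Y_i$ and $d\times K$ matrices $X_i$ and $Z_i$. It turns the composite errors $\alpha_{\cdot t}+\lambda_i'f_t+u_{it}$ and $(\mu_{\cdot t}+\Phi_i'f_t+v_{it})'$ into $U_i$ and $V_i$. The individual effects drop out, and
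$$Y_i=X_i\beta_i+U_i,\qquad X_i=Z_i\Gamma_i+V_i.\tag{2.1}$$
When $\Gamma_i$ is invertible, the stayer point is $S_i=-V_i\Gamma_i^{-1}$, so that
$$X_i=(Z_i-S_i)\Gamma_i.\tag{2.2}$$

**Remark 2.1 (Time effects).** Neither $U_i$ nor $V_i$ needs to have mean zero, so the time effects and factors are never estimated. Those in (1.2) do count toward the size of $S_i$. Subtracting fixed matrices from $Y_i$, $X_i$ or $Z_i$ only changes $U_i$ and $V_i$. The data may therefore be centered first, for example at means from a separate sample.

### 2.2 Estimation procedure

Let $d\ge2K$. For a matrix $A$ with $d$ rows, let $A^c$ be its first $K$ rows plus $\mathrm i$ times its next $K$ rows. Whenever the inverses exist, define
$$b_i=(X_i^c)^{-1}Y_i^c,\qquad W_i=(Z_i^c)^{-1}.$$
For $K=1$ and $T=3$, the real part of $b_i$ is the within least squares slope of unit $i$.

Since $\beta_i$ and $\Gamma_i$ are real, (2.1) and (2.2) also hold for the complex matrices. If $\|W_iS_i^c\|_{\rm sp}<1$, it follows that
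$$b_i=\beta_i+\Gamma_i^{-1}(I-W_iS_i^c)^{-1}W_iU_i^c=\beta_i+\sum_{k\ge1}\Gamma_i^{-1}(W_iS_i^c)^{k-1}W_iU_i^c.\tag{2.3}$$
Thus $E(b_i\mid W_i)$ is a power series in $W_i$ with constant term $\beta^0$. We estimate that term by regression.

Choose a *window* $\mathcal W$. This is a nonempty compact set of invertible complex $K\times K$ matrices that is invariant under $w\mapsto e^{\mathrm i\phi}w$ for real $\phi$ and is a union of closed Frobenius balls of a common positive radius. For $K=1$, take the annulus corresponding to $\rho_1\le|Z_i^c|\le\rho_2$, where $0<\rho_1<\rho_2$. For general $K$, one choice is $\{e^{\mathrm i\phi}w:\|w-I/\rho\|\le r,\ \phi\in\mathbb R\}$ with $0<r<1/\rho$.

Let $D_i$ indicate that $W_i$ exists and lies in $\mathcal W$. Terms with $D_i=0$ are read as zero. Let $p(w)$ be the vector of monomials of degree at most $J$. Regress $b_i$ on $p(W_i)$ by complex least squares among the units with $D_i=1$. The *instrumented mean group* (IMG) estimator is the real part of the intercept:
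$$\hat\beta^{IMG}=\operatorname{Re}\sum_{i=1}^N\omega_ib_i,\qquad \omega_i=D_i\,p(0)'\Big(\sum_{j=1}^ND_j\overline{p(W_j)}\,p(W_j)'\Big)^{-1}\overline{p(W_i)}.\tag{2.4}$$

**Remark 2.2 (Why the extrapolation is stable).** The point $W=0$ corresponds to an infinitely large instrument and is never observed. However, the value of a power series at the center of a circle equals its average over the circle. For example, let $K=1$ and $T=3$, and let $Z_i$ be uniform on a circle of radius $\rho\ne\|S_i\|$ about zero. Averaging over $Z_i$ gives
$$E\Big(\frac{X_i'Y_i}{X_i'X_i}\,\Big|\,\beta_i,\gamma_i,U_i,V_i\Big)=\begin{cases}\beta_i,&\|S_i\|<\rho,\\ \beta_i+V_i'U_i/V_i'V_i,&\|S_i\|>\rho.\end{cases}$$
So least squares is exactly unbiased for every unit whose stayer point is inside the circle. A Gaussian relative of this fact is that the leading bias of two-stage least squares vanishes with two instruments (Nagar, 1959).

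### 2.3 Inference procedure

Let $\hat e_i$ be the complex residuals of the regression, and set
$$\hat\Omega=N\sum_{i=1}^N\operatorname{Re}(\omega_i\hat e_i)\operatorname{Re}(\omega_i\hat e_i)'.$$
For a fixed vector $\mathbb S$, the confidence interval for $\mathbb S'\beta^0$ is $\mathbb S'\hat\beta^{IMG}\pm z_{\tau/2}(\mathbb S'\hat\Omega\mathbb S/N)^{1/2}$, where $z_{\tau/2}$ is the upper $\tau/2$ standard normal quantile.

## 3 Asymptotic Properties of $\hat\beta^{IMG}$

### 3.1 Basic assumptions

**Assumption 3.1.** The vectors $(Z_i,\beta_i,\Gamma_i,U_i,V_i)$ are i.i.d., and $Z_i$ is independent of $(\beta_i,\Gamma_i,U_i,V_i)$.

**Assumption 3.2.**

(i) On the window $\mathcal W$, $W_i$ has a Lebesgue density that is bounded away from zero.

(ii) *(Range condition.)* There is $q\in(0,1)$ such that, almost surely, $\Gamma_i$ is invertible and $\|wS_i^c\|_{\rm sp}\le q$ for all $w\in\mathcal W$.

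(iii) $E(\|\beta_i\|^2+\|\Gamma_i^{-1}\|^2\|U_i\|^2)<\infty$.

(iv) $J/\log N\to\infty$ and $J^{2K^2+2}/N\to0$.

Assumption 3.1 leaves the unit mean of the instrument unrestricted. It also leaves the serial dependence of the errors unrestricted. It does not nest the assumptions of Lu and Su (2025), who need no instrument.

For $K=1$, Assumption 3.2(ii) reads $|V_i^c|\le q|\gamma_i|\rho_1$. In words, some values of the instrument would move the regressor of any unit by more than its other time-varying determinants do. These values need only have positive probability. The condition is strong. Section 4 shows that the $\sqrt N$ rate is lost when stayer points may lie outside the range of the instrument.

### 3.2 Asymptotic normality and inference

**Theorem 3.1.** *Let $T\ge2K+1$, and suppose that Assumptions 3.1 and 3.2 hold. There are i.i.d. vectors $\psi_i$ with mean zero and finite variance matrix $\Omega$ such that:*

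*(i) $\sqrt N(\hat\beta^{IMG}-\beta^0)=N^{-1/2}\sum_{i=1}^N\psi_i+o_p(1)\overset d\to N(0,\Omega)$;*

*(ii) $\hat\Omega\overset p\to\Omega$;*

*(iii) $\Omega-\operatorname{Var}(\beta_i)$ is positive semidefinite.*

The interval in Section 2.3 therefore has asymptotic coverage $1-\tau$ whenever $\mathbb S'\Omega\mathbb S>0$. By (iii), this holds if $\mathbb S'\beta_i$ varies across units.

**Remark 3.1 (Dispersion of the slopes).** By (2.3), $b_ib_i'$ is a power series in $W_i$ with constant term $\beta_i\beta_i'$. Under fourth moments in Assumption 3.2(iii), the proof applies to it with truncation error $O(Jq^J)$. The same regression thus estimates $\operatorname{Var}(\beta_i)$ at the $\sqrt N$ rate, with no model for the serial correlation of the errors.

## 4 The Minimax Rate

In this section $K=1$ and $T\ge2$. Fix $M\ge4$ and a constant $c_0>0$ no larger than the reciprocal of the volume of the unit ball in $\mathbb R^d$. For $s>0$, let $\mathcal P(s)$ be the set of laws that satisfy Assumption 3.1 and the following.

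**Assumption 4.1.** (i) $Z_i$ is supported on the unit ball of $\mathbb R^d$ and has a density of at least $c_0$ there. (ii) $\gamma_i\ge1$ and $\|S_i\|\le s$. (iii) $E(\beta_i^2+\gamma_i^2+\|U_i\|^2)\le M$.

The unit radius and the bound $\gamma_i\ge1$ fix the units of $z$ and $x$. Thus $s$ is the range of the stayer points relative to that of the instrument. The unobservables need not have a density. The minimax risk is
$$r_N(s)=\inf_{\hat\beta}\sup_{P\in\mathcal P(s)}\big\{E_P(\hat\beta-\beta^0)^2\big\}^{1/2},$$
where the infimum is over all functions of the observed panel.

### 4.1 Estimation procedure

The estimator uses the first coordinates $(Y_{i1},X_{i1},Z_{i1})$ and the bound $s$. Let $k$ be an infinitely differentiable probability density supported on $[-1,1]$. For $h\in(0,1)$, define a smoothed version of $1/x$ by
$$\Lambda_h(x)=\int\frac{k(t)}{x-ht}\,dt,\qquad \operatorname{Im}x>0,$$
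and extend it to real $x$ by continuity.

Divide $[-1+h,1-h]$ into $\lceil\sqrt N\rceil$ equal cells. Let $\hat m(z)$ be the average of $\Lambda_h(X_{i1})Y_{i1}$ over the units for which $Z_{i1}$ is in the same cell as $z$, or zero if there are none. Set
$$\tilde\beta=\operatorname{Re}\int_{-1+h}^{1-h}F(z)\hat m(z)\,dz.\tag{4.1}$$

If $s<1$, take $h=(1-s)/4$. Let $F$ be the average, over $\sigma$ uniform on $[s+h,s+2h]$, of the arcsine densities $\mathbf 1\{|z|<\sigma\}/(\pi\sqrt{\sigma^2-z^2})$.

For $s\ge1$ we need one more function. Given $0<\rho<\sigma$, define, with principal branches,
$$\Theta(t)=\exp\Big\{-\frac{\log N}{\pi}\arctan\frac{\rho\sqrt{1-\sigma^2t}}{\sqrt{\sigma^2-\rho^2}}\Big\},\qquad t\in\mathbb C\setminus[\sigma^{-2},\infty).\tag{4.2}$$
For real $z$, $\Theta(z^{-2})$ denotes the limit from $\operatorname{Im}z>0$. Take $h=(\log N)^{-2}$, $\rho=1-h$, $\sigma=s+h$ and
$$F(z)=\frac{\Theta(0)}{\pi\,\Theta(z^{-2})\sqrt{\sigma^2-z^2}}.\tag{4.3}$$

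### 4.2 Upper and lower bounds

**Theorem 4.1.** *Let $K=1$ and $T\ge2$, and let $a(s)$ be as in (1.3). There is $C$, depending only on $(s,T,M,c_0)$, such that for all large $N$:*

*(i) if $s<1$, then $C^{-1}N^{-1/2}\le r_N(s)\le CN^{-1/2}$;*

*(ii) if $s\ge1$, then $(\log N)^{-C}N^{-a(s)}\le r_N(s)\le(\log N)^{C}N^{-a(s)}$.*

*The upper bounds are attained by $\tilde\beta$. The lower bounds remain true if the law of $Z_i$ is fixed and known.*

The exponent is $1/4$ at $s=\sqrt2$ and $1/6$ at $s=2$. It does not depend on $T$.

To see where the arcsine comes from, consider the regression function estimated by $\hat m$. It extends to a bounded holomorphic function outside an interval slightly larger than $[-s,s]$, and its value at infinity is $\beta^0$. The data reveal its boundary values only on $[-1,1]$. For $s\ge1$, the number $2a(s)$ is the probability of $[-1,1]$ under the arcsine law on $[-s,s]$, which is the harmonic measure seen from infinity.

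If $s<1$ and $T\ge3$, Theorem 3.1 applies to every law in $\mathcal P(s)$ with any $s<\rho_1<\rho_2<1$. Apart from the boundary case $s=1$, its range condition therefore marks exactly those classes $\mathcal P(s)$ over which $\sqrt N$ estimation is possible.

**Remark 4.1 (Unbounded stayer points).** If $\|S_i\|\le s$ is replaced by $E\exp(\|S_i\|^2)\le2$, no polynomial rate is attainable. To see this, fix $s>1$ and take the two laws constructed in Appendix A.2. Give each weight $e^{-s^2}$ in a mixture with the law that has $\gamma_i=1$ and $(\beta_i,U_i,V_i)=0$. The mixtures satisfy the new condition. Their Kullback–Leibler divergence is no larger, by convexity, and their mean slopes differ by $e^{-s^2}$ times as much. Finally, $a(s)\to0$ as $s\to\infty$.

**Remark 4.2 (Dynamic panels).** Let $y_{it}=\beta_iy_{i,t-1}+\gamma_iz_{it}+\alpha_{i\cdot}+u_{it}$ for $t=1,2,3$, with $y_{i0}$ observed. Suppose that $z_{i2}$ is independent of the vector of coefficients, errors, $\alpha_{i\cdot}$, $y_{i0}$, $z_{i1}$ and $z_{i3}$. Then $Y_i=y_{i3}-y_{i1}$, $X_i=y_{i2}-y_{i0}$ and $Z_i=z_{i2}$ satisfy (2.1) with $d=1$ and an independent instrument. Under i.i.d. sampling and Assumption 4.1, the upper bounds of Theorem 4.1 hold for the mean autoregressive coefficient.

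## 5 Identification without the Range Condition

Let $K=1$. We now allow $\gamma_i$ to have either sign or to be zero, and $S_i$ to be unbounded. Set $\varphi(S_i)=0$ when $\gamma_i=0$. For a smooth function $\varphi$ on $\mathbb R^2$ with Laplacian $\Delta\varphi$, define
$$Q(z)=\frac1{2\pi}\big\{\nabla^2\varphi(z)-\Delta\varphi(z)I_2\big\}.$$

**Theorem 5.1.** *Let $K=1$. Suppose that Assumption 3.1 holds and that $E|\beta_i|+E\|U_i\|<\infty$.*

*(i) Let $T=3$, and let $Z_i$ have a density that is positive on an open set $O$. For every smooth $\varphi$ with compact support in $O$,*
$$E\{\beta_i\varphi(S_i)\}=\lim_{\kappa\downarrow0}\int E\Big(\frac{X_i'Q(z)Y_i}{\|X_i\|^2+\kappa}\,\Big|\,Z_i=z\Big)dz.\tag{5.1}$$
*With $X_i$ in place of $Y_i$, the limit is $E\varphi(S_i)$. Hence the distribution of $S_i$ and the function $E(\beta_i\mid S_i)$ are identified on $O$.*

*(ii) Let $T=2$. Take any law of $Z_i$, any $s>0$, and any smooth $\varphi$ on $\mathbb R$ that is not constant on $(-s,s)$. There are two laws with bounded unobservables, $\gamma_i\ge1$ and $|S_i|\le s$, that give the same distribution of the data and of $S_i$ but different values of $E\{\beta_i\varphi(S_i)\}$.*

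The function $E(\beta_i\mid S_i=z)$ plays the role of the marginal treatment effect of Heckman and Vytlacil (2005), but requires no monotonicity. Its integrals give equally weighted mean slopes among the units whose stayer points the instrument can reach.

Part (i) also identifies the share of such units. If $O$ contains the disc of radius $\rho_1$ about zero, the distribution of the data therefore determines whether Assumption 3.2(ii) holds. The differential identities behind both parts are of the kind introduced by John (1938) for integrals over lines.

## 6 Conclusion

With a heterogeneous linear first stage and an independent instrument, the accuracy with which a short panel reveals the average slope is governed by the range of the instrument relative to the stayer points. If the instrument ranges beyond them, a mean group estimator gives standard $\sqrt N$ inference. Otherwise, for one regressor under Assumption 4.1, the best rate follows the arcsine formula (1.3).

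Several questions remain. We have not determined the logarithmic factors in Theorem 4.1(ii), the exponent for $K\ge2$, or how to adapt to an unknown $s$. We also have not studied the efficiency of $\hat\beta^{IMG}$ or its behavior in simulations.

## Appendix A: Proofs of the Main Results

We drop the index $i$ when discussing a generic unit.

### A.1 Proof of Theorem 3.1

For $w\in\mathcal W$, let
$$m(w)=\beta^0+E\{\Gamma^{-1}(I-wS^c)^{-1}wU^c\}.$$
Let $m_J$ be the polynomial obtained by keeping the terms $k\le J$ of (2.3) before taking expectations. Its coefficients are finite, because Assumption 3.2(ii) makes $S^c$ bounded. By Assumption 3.2(ii) and (iii),
$$m_J(0)=\beta^0,\qquad\sup_{\mathcal W}\|m-m_J\|\le Cq^J.\tag{A.1}$$
Put $e_i=D_i\{b_i-m(W_i)\}$. Assumption 3.1 and (2.3) give $E(e_i\mid Z_i)=0$ and $E(\|e_i\|^2\mid Z_i)\le C$.

Let $\chi$ be the function in Lemma A.1 below, and put $\chi_i=D_i\chi(W_i)$ and $\psi_i=\operatorname{Re}(\chi_ie_i)$. The $\psi_i$ are i.i.d. with mean zero and finite variance.

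(i) With probability approaching one the inverse in (2.4) exists, and then $\sum_i\omega_im_J(W_i)=\beta^0$. Hence
$$\sqrt N\Big(\sum_i\omega_ib_i-\beta^0\Big)=\frac1{\sqrt N}\sum_i\chi_ie_i+\frac1{\sqrt N}\sum_i(N\omega_i-\chi_i)e_i+\sqrt N\sum_i\omega_i(m-m_J)(W_i).$$
Given $Z_1,\dots,Z_N$, the second term has mean zero and second moment at most $CN^{-1}\sum_i|N\omega_i-\chi_i|^2$. This is $o_p(1)$ by Lemma A.1(ii). The same lemma gives $\sum_i|\omega_i|=O_p(1)$, so the third term is $O_p(\sqrt Nq^J)=o_p(1)$. Take real parts and apply the Lindeberg–Lévy theorem.

(ii) The vector of differences $e_i-\hat e_i$ is the least squares projection of the $e_i$, minus the least squares residual of $(m-m_J)(W_i)$. There are $O(J^{K^2})$ regressors, so
$$N^{-1}\sum_iD_i\|\hat e_i-e_i\|^2=O_p(J^{K^2}/N+q^{2J}).$$
By Lemma A.1(iii) and Assumption 3.2(iv), $N^{-1}\sum_i|N\omega_i|^2\|\hat e_i-e_i\|^2=o_p(1)$. Conditioning on the instruments also gives $N^{-1}\sum_i|N\omega_i-\chi_i|^2\|e_i\|^2=o_p(1)$. Therefore
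$$N^{-1}\sum_i\|\operatorname{Re}(N\omega_i\hat e_i)-\psi_i\|^2=o_p(1).$$
The claim follows from the Cauchy–Schwarz inequality and the law of large numbers.

(iii) For fixed unobservables, the series (2.3) converges uniformly on $\mathcal W$. Lemma A.1(i) then gives $E(\chi_ib_i\mid\beta_i,\Gamma_i,U_i,V_i)=\beta_i$. With (A.1), it also gives $E\{\chi_im(W_i)\}=\beta^0$. Thus $E(\psi_i\mid\beta_i,\Gamma_i,U_i,V_i)=\beta_i-\beta^0$, and the law of total variance finishes the proof. ∎

**Lemma A.1.** *Under Assumptions 3.1 and 3.2(i) and (iv), the inverse in (2.4) exists with probability approaching one. There is a function $\chi$, not depending on $N$, with $E\{D|\chi(W)|^2\}<\infty$ and:*

*(i) $E\{D\chi(W)P(W)\}=P(0)$ for every polynomial $P$;*

*(ii) $N^{-1}\sum_i|N\omega_i-D_i\chi(W_i)|^2=o_p(1)$;*

*(iii) $\max_i|N\omega_i|^2=O_p(J^{K^2+1})$.*

### A.2 Proof of Theorem 4.1

Let $L=\frac12\log N$. The proof uses Lemmas A.2 and A.3, stated at the end of this subsection.

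**Upper bounds.** In Steps 1–3, the letters $Y,X,Z,U,S$ denote first coordinates. Then $X=\gamma(Z-S)$ and $|S|\le s$. The density of $Z$ is at least $ch^d$ on $[-1+h,1-h]$.

*Step 1: the regression function is holomorphic.* We have
$$\Lambda_1(x)=-\mathrm i\int_0^\infty e^{\mathrm i\tau x}\Big\{\int k(t)e^{-\mathrm i\tau t}dt\Big\}d\tau,$$
and the inner integral decreases rapidly in $\tau$. So $\Lambda_1$ and its derivative are bounded and continuous on the closed upper half-plane. The same holds for $x\Lambda_1(x)=1+\int tk(t)/(x-t)\,dt$. Moreover, $\Lambda_h(x)=\Lambda_1(x/h)/h$ is real for real $|x|\ge h$, and $x\Lambda_h(x)\to1$ as $|x|\to\infty$.

For $\operatorname{Im}z\ge0$, define
$$m(z)=E\big[\Lambda_h\{\gamma(z-S)\}\,\{\beta\gamma(z-S)+U\}\big].$$
Since $\gamma\ge1$ and second moments are bounded, the following statements hold uniformly over $\mathcal P(s)$.

- The function $m$ is holomorphic for $\operatorname{Im}z>0$, is bounded by $C/h$, and is Lipschitz with constant $C/h^2$.
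- It is real for real $|z|\ge s+h$.
- For real $z$ in the support of $Z$, $m(z)=E\{\Lambda_h(X)Y\mid Z=z\}$ and $E\{|\Lambda_h(X)Y|^2\mid Z=z\}\le C/h^2$.

By dominated convergence, $m(z)\to\beta^0$ as $|z|\to\infty$.

*Step 2: the sampling error.* Let $n=\lceil\sqrt N\rceil$ and $\bar F=\sup_{|z|<1-h}|F(z)|$. Cell $j$ has probability $q_j\ge ch^d/n$. Its count $N_j$ satisfies $E(\mathbf 1\{N_j\ge1\}/N_j)\le2/(Nq_j)$.

Given the instruments, the cell averages are independent. The expected conditional variance of $\int F\hat m$ is therefore at most
$$n\Big(\frac{2\bar F}n\Big)^2\frac C{h^2}\,\frac{n}{Nh^d}\le\frac{C\bar F^2}{Nh^{d+2}}.$$
If no cell is empty, the conditional bias is at most $C\bar F/(nh^2)$. It is always at most $C\bar F/h$. Some cell is empty with probability at most $n\exp(-cNh^d/n)$, which is below $1/N$ for large $N$. Hence
$$\Big\{E\Big|\int_{-1+h}^{1-h}F(\hat m-m)\Big|^2\Big\}^{1/2}\le C\bar Fh^{-d-2}N^{-1/2}.\tag{A.2}$$

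*Step 3: the truncation error.* If $s<1$, apply Lemma A.2(i) to $m$ for each $\sigma\in[s+h,s+2h]$ and average. This gives $\beta^0=\operatorname{Re}\int Fm$. Here $F$ is bounded and supported in $(-1+h,1-h)$, and $h$ is fixed. So (A.2) is the upper bound in part (i).

If $s\ge1$, apply Lemma A.2(i) to $m(z)\Theta(0)/\Theta(z^{-2})$, which is allowed by Lemma A.2(ii). This gives $\beta^0=\operatorname{Re}\int_{-\sigma}^\sigma Fm$ with $F$ as in (4.3). By Lemma A.2(ii), the region $\rho<|z|<\sigma$ contributes at most $C\Theta(0)/h$, and $\bar F\le\Theta(0)\sqrt{N/h}$.

Together with (A.2), this bounds the root mean squared error by $C\Theta(0)h^{-d-3}$. The arcsine function is Hölder continuous of order $1/2$, and $\sqrt h\log N=1$. Thus $\Theta(0)\le CN^{-a(s)}$, which gives the upper bound in part (ii).

**Lower bounds.** We return to $d$-dimensional vectors and fix the law of $Z$. For a function $B(\gamma,v)$ on $\mathbb R\times\mathbb R^d$, write
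$$\mathcal RB(x,z)=\int B(\gamma,x-\gamma z)\,d\gamma.$$
If $\nu$ is the density of $(\gamma,V)$, then $\mathcal R\nu(\cdot,z)$ is the density of $X$ given $Z=z$.

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose two laws for one unit's data have Kullback–Leibler divergence at most $1/N$. Then any estimator errs by at least half the difference of the mean slopes with probability at least $e^{-1}/4$ under one of them.

First take $\nu$ uniform on $\{1\le\gamma\le2,\ \|v\|\le s\}$, $B=cN^{-1/2}\nu$ and $A=0$ in Lemma A.3. For small $c$ this gives $r_N(s)\ge c'N^{-1/2}$, which settles $s\le1$.

Now let $s>1$. Define $\Theta$ by (4.2) with $\sigma=s$ and $\rho=1+1/L$, and put
$$\delta=\frac1{4L^4},\qquad\mathcal C=\{(\gamma,v):\gamma\ge1,\ \|v\|\le s\gamma\}.$$
We construct a function supported in $\mathcal C$ that moves the mean slope but whose image under $\mathcal R$ is very small.

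*Step 4: construction.* Fix a smooth probability density $\Psi$ supported in $\{2\le\gamma\le3,\ \|v\|\le s\}$. Write $\hat\Psi(\eta,\xi)=\int e^{-\eta\gamma+\mathrm i\xi'v}\Psi\,d\gamma\,dv$, and let
$$\mathcal T=\{(\eta,\xi)\in\mathbb C\times\mathbb C^d:\operatorname{Re}\eta>s\|\operatorname{Im}\xi\|\}.$$
On $\mathcal T$, the exponential has modulus at most $e^{-\operatorname{Re}\eta}$ over the support of $\Psi$. Integration by parts therefore gives
$$|\hat\Psi(\eta,\xi)|\le Ce^{-\operatorname{Re}\eta}(1+|\eta|+\|\xi\|)^{-d-2}.\tag{A.3}$$

On $\mathcal T$ we also have $-\xi'\xi/\eta^2\notin[s^{-2},\infty)$. Indeed, if $t\eta^2=-\xi'\xi$ with $t\ge s^{-2}$, then
$$t(\operatorname{Re}\eta)^2=\tfrac12\{|\xi'\xi|-\operatorname{Re}(\xi'\xi)\}\le\|\operatorname{Im}\xi\|^2,$$
which contradicts the definition of $\mathcal T$. Hence
$$G(\eta,\xi)=\hat\Psi(\eta,\xi)\,\exp(-\eta^{-1/2})\,\Theta(-\xi'\xi/\eta^2)$$
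is holomorphic on $\mathcal T$. The last two factors have modulus at most one, so $G$ also satisfies (A.3).

Fix $\operatorname{Re}\eta=\eta_0$ and $\operatorname{Im}\xi=\xi_0$ with $\eta_0>s\|\xi_0\|$, and set
$$g(\gamma,v)=(2\pi)^{-d-1}\int e^{\eta\gamma-\mathrm i\xi'v}G(\eta,\xi)\,d(\operatorname{Im}\eta)\,d(\operatorname{Re}\xi).$$
By Cauchy's theorem and (A.3), $g$ does not depend on $(\eta_0,\xi_0)$, and
$$|g(\gamma,v)|\le C\exp\{\eta_0(\gamma-1)+\xi_0'v\}.$$
Letting $(\eta_0,\xi_0)\to0$ shows that $|g|\le C$. If $(\gamma,v)\notin\mathcal C$, some admissible $(\eta_0,\xi_0)$ makes the exponent negative. Scaling that point to infinity shows that $g(\gamma,v)=0$.

The function $g$ is real, because $G(\bar\eta,-\xi)=\overline{G(\eta,\xi)}$ for real $\xi$. By Fourier inversion, $\hat g=G$ for $\operatorname{Re}\eta>0$ and real $\xi$. Put $g_\delta=e^{-\delta\gamma}g$.

*Step 5: the effect on the mean slope.* Since $e^{-\delta\gamma}/\gamma=\int_\delta^\infty e^{-\eta\gamma}d\eta$,
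$$\int\frac{g_\delta}\gamma\,d\gamma\,dv=\Theta(0)\int_\delta^\infty\hat\Psi(\eta,0)\exp(-\eta^{-1/2})\,d\eta\ge c\,\Theta(0)\ge cN^{-a(s)}.\tag{A.4}$$
The first inequality holds because the integrand is positive and does not depend on $N$. The second holds because $\arcsin(\rho/s)=\arcsin(1/s)+O(1/L)$.

*Step 6: the effect on the data.* Let $\|z\|\le1$. The Fourier transform of $\mathcal Rg_\delta(\cdot,z)$ at a real $\xi$ is $G(\eta,\xi)$ with $\eta=\delta-\mathrm i\xi'z$. There are two cases.

- If $\|\xi\|\le\delta L^2$, then $|\eta|\le2\delta L^2=1/(2L^2)$. Hence $\operatorname{Re}(\eta^{-1/2})\ge(2|\eta|)^{-1/2}\ge L$.
- If $\|\xi\|>\delta L^2$, then $-\xi'\xi/\eta^2=\zeta^{-2}$ with $\zeta=(\xi'z+\mathrm i\delta)/\|\xi\|$. Here $|\operatorname{Re}\zeta|\le1$ and $0<\operatorname{Im}\zeta<L^{-2}$. Lemma A.2(iii) gives $|\Theta(\zeta^{-2})|\le e^{1-L}$.

In both cases $|G|\le e^{1-L}|\hat\Psi|$. By (A.3) and Plancherel's theorem,
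$$\int\mathcal Rg_\delta(x,z)^2dx\le C/N.\tag{A.5}$$
On $\mathcal C$ we have $\|v+\gamma z\|\le(1+s)\gamma$, so also
$$|\mathcal Rg_\delta(x,z)|\le C\delta^{-1}\exp\{-\delta\|x\|/(1+s)\}.\tag{A.6}$$

Let $\nu$ be the density proportional to $\gamma^{-d-4}$ on $\mathcal C$. Under $\nu$, $E\gamma^2=3$. The point $(\gamma,x-\gamma z)$ lies in $\mathcal C$ whenever $\gamma\ge\max\{1,\|x\|/(s-1)\}$. Therefore $\mathcal R\nu(x,z)\ge c(1+\|x\|)^{-d-3}$.

Use (A.5) on $\|x\|\le2(1+s)L/\delta$. Outside this ball, (A.6) gives $(\mathcal Rg_\delta)^2\le C\delta^{-2}N^{-1}e^{-\delta\|x\|/(1+s)}$. It follows that, for some $C_1$ and all large $N$,
$$\sup_{\|z\|\le1}\int\frac{\mathcal Rg_\delta(x,z)^2}{\mathcal R\nu(x,z)}\,dx\le\frac{L^{C_1}}N.\tag{A.7}$$

*Step 7: conclusion.* In Lemma A.3, take $B=\varepsilon g_\delta/\gamma$ and $A=-vB$, with $\varepsilon=L^{-C_2}$. On $\mathcal C$,
$$B^2+\|A\|^2\le\varepsilon^2(1+s^2)g_\delta^2,\qquad|g_\delta|\le C\delta^{-d-4}\nu.$$
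So the lemma applies if $C_2$ is large. The resulting laws belong to $\mathcal P(s)$, since $M\ge4$.

Inside the integral defining $\mathcal R$ we have $x-v=\gamma z$. Hence $x\mathcal RB+\mathcal RA=\varepsilon z\mathcal Rg_\delta$. By (A.7), the divergence is at most $8\varepsilon^2L^{C_1}/N$, which is at most $1/N$ if $C_2$ is large. By (A.4) and Lemma A.3(ii), the mean slopes differ by at least $cL^{-C_2}N^{-a(s)}$. The two-point bound completes the proof. ∎

**Lemma A.2.** *(i) Let $\Xi$ be bounded and holomorphic on $\operatorname{Im}z>0$. Suppose that it extends continuously to the real line, except at finitely many points of $[-\sigma,\sigma]$, and is real for real $|z|>\sigma$. Then*
$$\lim_{|z|\to\infty}\Xi(z)=\int_{-\sigma}^\sigma\frac{\operatorname{Re}\Xi(z)}{\pi\sqrt{\sigma^2-z^2}}\,dz.$$

*(ii) The function $\Theta$ in (4.2) is holomorphic, with $N^{-1/2}\le|\Theta|\le1$ and $\Theta(0)=N^{-\arcsin(\rho/\sigma)/\pi}$. Both $\Theta(z^{-2})$ and its reciprocal satisfy the hypotheses of (i). For real $z$, $|\Theta(z^{-2})|$ equals $N^{-1/2}$ if $|z|<\rho$ and equals $1$ if $\rho<|z|<\sigma$.*

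*(iii) If $\rho>1$, $|\operatorname{Re}\zeta|\le1$ and $\operatorname{Im}\zeta>0$, then $\log|\Theta(\zeta^{-2})|\le-L+L\operatorname{Im}\zeta/(\rho-1)$.*

**Lemma A.3.** *Let $K=1$, and fix a law of $Z$. Let $\nu$ be a probability density on $\mathbb R\times\mathbb R^d$. Let $B$ and $A$ be measurable functions with values in $\mathbb R$ and $\mathbb R^d$ such that $B^2+\|A\|^2\le\nu^2/4$. There are laws $P_+$ and $P_-$ satisfying Assumption 3.1 under which:*

*(i) $(\gamma,V)$ has density $\nu$, and $\beta^2+\|U\|^2\le1$;*

*(ii) $E_\pm\{\beta\,\tau(\gamma,V)\}=\pm(d+3)^{-1}\int\tau B$ for every bounded measurable $\tau$;*

*(iii) the Kullback–Leibler divergence between the two laws of one unit's data is at most*
$$8E\int\frac{\|x\,\mathcal RB(x,Z)+\mathcal RA(x,Z)\|^2}{\mathcal R\nu(x,Z)}\,dx,$$
*where $0/0=0$.*

### A.3 Proof of Theorem 5.1

(i) The ratio in (5.1) is bounded by $\|Q(z)\|(|\beta|+\|U\|/\sqrt\kappa)$. By independence and Fubini's theorem, we may first integrate over $z$ with the unobservables held fixed.

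The matrix $Q$ is symmetric and has compact support. Its columns have zero divergence, its integral is zero, and $\operatorname{tr}Q=-\Delta\varphi/(2\pi)$.

If $\gamma=0$, then $X$ and $Y$ do not depend on $z$, and the integral is zero. Otherwise put $\epsilon=\kappa/\gamma^2$ and $l(z)=\frac12\log(\|z-S\|^2+\epsilon)$. Then $X/(\|X\|^2+\kappa)=\nabla l/\gamma$. Integrating by parts, the integral equals
$$\int\nabla l'\,Q\,\{\beta(z-S)+U/\gamma\}\,dz=-\beta\int l\operatorname{tr}Q\,dz=\frac\beta{2\pi}\int\varphi\,\Delta l\,dz=\beta\int\frac{\epsilon\,\varphi(z)}{\pi(\|z-S\|^2+\epsilon)^2}\,dz.$$
The kernel in the last integral is a probability density that concentrates at $S$ as $\kappa\downarrow0$. Dominated convergence gives (5.1). Setting $\beta=1$ and $U=0$ gives the formula for $E\varphi(S)$. Smooth functions with compact support determine a finite signed measure on $O$, so identification follows.

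(ii) Let $\nu$ be uniform on $\{1\le\gamma\le2,\ |v|\le s\gamma\}$. Choose a smooth, nonzero $\Psi\ge0$ with compact support in the interior of this set, such that the derivative $\dot\varphi(-v/\gamma)$ has a constant nonzero sign on that support. For small $\varepsilon>0$, apply Lemma A.3 with
$$B=\varepsilon\,\partial_v\Psi/\gamma,\qquad A=-vB-\varepsilon\,\partial_\gamma\Psi.$$
For all $x$ and $z$,
$$x\mathcal RB+\mathcal RA=\varepsilon\int(z\,\partial_v\Psi-\partial_\gamma\Psi)(\gamma,x-\gamma z)\,d\gamma=-\varepsilon\int\frac{d}{d\gamma}\Psi(\gamma,x-\gamma z)\,d\gamma=0.$$
The two laws thus give the same distribution of the data. On the other hand, integration by parts gives
$$\int\varphi(-v/\gamma)B\,d\gamma\,dv=\varepsilon\int\gamma^{-2}\dot\varphi(-v/\gamma)\Psi\,d\gamma\,dv\ne0.$$
Lemma A.3(i) and (ii) complete the proof. ∎

## Appendix B: Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

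The treatment of the sample Gram matrix follows Newey (1997). The weights $\omega_i$ do not depend on the choice of basis. We may therefore take $p$ orthonormal, so that $E\{D\overline{p(W)}p(W)'\}=I$.

Let $n=K^2$. For normalized volume on the unit ball of $\mathbb C^n$, the Bergman kernel is $(1-\langle z,w\rangle)^{-n-1}$ (Rudin, 1980, Chapter 3), and homogeneous polynomials of different degrees are orthogonal. Polynomials of degree at most $J$ therefore have reproducing kernel $\sum_{k\le J}\binom{k+n}n\langle z,w\rangle^k$. So for such a polynomial $P$, the maximum of $|P|^2$ on a ball is at most $\binom{J+n+1}{n+1}$ times its average on that ball.

Each point of $\mathcal W$ lies in a ball of fixed radius contained in $\mathcal W$, where the density is bounded below. Hence $\sup_{\mathcal W}|P|^2\le CJ^{n+1}E\{D|P(W)|^2\}$. Equivalently,
$$\sup_{\mathcal W}\|p\|^2\le CJ^{n+1}.\tag{B.1}$$

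The map $w\mapsto e^{\mathrm i\phi}w$ preserves $\mathcal W$ and volume, and multiplies a monomial of degree $k$ by $e^{\mathrm ik\phi}$. Every nonconstant monomial thus integrates to zero over $\mathcal W$. Let $f_W$ be the density of $W$, and put $\chi_*=1/\{\operatorname{vol}(\mathcal W)f_W\}$. This function is bounded on $\mathcal W$, and $E\{D\chi_*(W)P(W)\}=P(0)$ for every polynomial $P$.

Let $\chi_{(J)}(w)=p(0)'\overline{p(w)}$. Its conjugate is the orthogonal projection of $\chi_*$ on the polynomials of degree at most $J$. Hence $\|p(0)\|\le C$. These spaces increase with $J$, so $\chi_{(J)}$ converges in mean square to some $\chi$. For $J\ge\deg P$ we have $E\{D\chi_{(J)}(W)P(W)\}=P(0)$, and (i) follows by passing to the limit.

Let $\hat G=N^{-1}\sum_iD_i\overline{p(W_i)}p(W_i)'$. By (B.1),
$$E\|\hat G-I\|^2\le CJ^{2n+2}/N\to0.$$
So $\hat G$ is invertible with probability approaching one, and then $N\omega_i=D_ip(0)'\hat G^{-1}\overline{p(W_i)}$. With (B.1), this gives (iii). Moreover,
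$$N^{-1}\sum_i|N\omega_i-D_i\chi_{(J)}(W_i)|^2\le\|p(0)\|^2\,\|\hat G^{-1}-I\|_{\rm sp}^2\,\|\hat G\|_{\rm sp}=o_p(1).$$
Markov's inequality gives $N^{-1}\sum_iD_i|\chi_{(J)}(W_i)-\chi(W_i)|^2=o_p(1)$, and (ii) follows. ∎

### B.2 Proof of Lemma A.2

(i) By Schwarz reflection, $\Xi$ extends to a bounded holomorphic function on $\mathbb C\setminus[-\sigma,\sigma]$. The singularity at infinity is removable. The map $\zeta\mapsto\sigma(\zeta+\zeta^{-1})/2$ sends the unit disc onto this domain together with infinity, and sends $0$ to infinity. The boundary points $e^{\pm\mathrm i\phi}$ correspond to the two sides of $\sigma\cos\phi$, where $\Xi$ takes conjugate values. The mean value property and dominated convergence give
$$\Xi(\infty)=\frac1\pi\int_0^\pi\operatorname{Re}\Xi(\sigma\cos\phi)\,d\phi,$$
which is the stated formula.

(ii) On the domain of $\Theta$, the argument of the arctangent has positive real part. The arctangent maps the right half-plane holomorphically onto the strip $0<\operatorname{Re}w<\pi/2$. It extends continuously to the imaginary axis except at $\pm\mathrm i$. Its real part there is $0$ at points of modulus below one, and $\pi/2$ at points of modulus above one. It tends to $\pi/2$ at infinity.

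For real $z$ with $0<|z|<\sigma$, the argument at $t=z^{-2}$ is imaginary, and its modulus exceeds one exactly when $|z|<\rho$. For real $|z|>\sigma$, the argument is real. Finally, $\arctan(\rho/\sqrt{\sigma^2-\rho^2})=\arcsin(\rho/\sigma)$. These facts give all the claims.

(iii) The function $L+\log|\Theta(\zeta^{-2})|$ is harmonic on the upper half-plane. It takes values in $[0,L]$ and vanishes on $(-\rho,\rho)$. By the Poisson formula it is at most
$$\frac L\pi\int_{|x|\ge\rho}\frac{\operatorname{Im}\zeta}{(x-\operatorname{Re}\zeta)^2}\,dx\le\frac{2L\operatorname{Im}\zeta}{\pi(\rho-1)}.\qquad∎$$

### B.3 Proof of Lemma A.3

Set all fixed effects and factors to zero. Take the stacked instruments and errors to be $HZ$, $HU$ and $HV$. One unit's data are then equivalent to $(Y,X,Z)$.

Under a reference law $P_0$, let $Z$, $(\gamma,V)$ and $\theta=(\beta,U')'$ be independent. Let $(\gamma,V)$ have density $\nu$, and let $\theta$ be uniform on the unit ball of $\mathbb R^{d+1}$. Define
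$$\frac{dP_\pm}{dP_0}=1\pm\frac{\beta B(\gamma,V)+U'A(\gamma,V)}{\nu(\gamma,V)}.$$
The fraction is at most $1/2$ in absolute value, has mean zero given $(\gamma,V)$, and does not involve $Z$. So $P_\pm$ are probability laws that satisfy Assumption 3.1 and (i). Part (ii) follows from $E_0(\theta\theta')=I/(d+3)$.

For (iii), write $Y=\Pi\theta$ with $\Pi=(X,I_d)$. Under $P_0$, the law of $\theta$ is invariant under reflection in the row space of $\Pi$. Hence
$$E_0(\theta\mid Y,Z,\gamma,V)=\Pi'(\Pi\Pi')^{-1}Y.$$
The conditional expectation of the fraction given $(Y,Z,\gamma,V)$ is therefore $(XB+A)'(\Pi\Pi')^{-1}Y/\nu$.

Under $P_0$, the law of $Y$ given $(Z,\gamma,V)$ depends only on $X$. So the density of $\gamma$ given $(Y,X,Z)$ is $\nu(\gamma,X-\gamma Z)/\mathcal R\nu(X,Z)$. It follows that the likelihood ratio of the data under $P_\pm$ relative to $P_0$ is $1\pm\ell$, where
$$\ell=\frac{\{X\,\mathcal RB(X,Z)+\mathcal RA(X,Z)\}'}{\mathcal R\nu(X,Z)}\,(\Pi\Pi')^{-1}Y.$$

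As a conditional expectation of the fraction, $|\ell|\le1/2$. The eigenvalues of $\Pi\Pi'=I+XX'$ are at least one and $\|\theta\|\le1$, so $\|(\Pi\Pi')^{-1}Y\|\le1$. The Kullback–Leibler divergence is at most the chi-squared divergence, which is
$$E_0\frac{4\ell^2}{1-\ell}\le8E_0\ell^2\le8E_0\frac{\|X\,\mathcal RB(X,Z)+\mathcal RA(X,Z)\|^2}{\mathcal R\nu(X,Z)^2}.$$
Integrating against the conditional density $\mathcal R\nu(\cdot,Z)$ of $X$ gives (iii). ∎
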